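\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Lloc}{L^1_{\rm loc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\begin{center}{\Large\textbf{Fisher zeroes and the longest possible slope of the\\[2pt]
spectral form factor in random energy models}}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf\boldmath
The spectral form factor of the Random Energy Model starts with a Gaussian `slope', which ends on a line of Fisher zeroes in the plane of $\beta=\beta_R+i\beta_I$. Bunin, Foini and Kurchan found that with level repulsion this happens at the time $\beta_I=\beta_c-|\beta_R|$, where $\beta_c$ is the freezing point. We ask how much longer the slope can be for an arbitrary arrangement of the $2^N$ levels with the same limiting free energy at all real temperatures. For each fixed $|\beta_R|<\beta_c$ the answer is a factor $1/\lambda=1.5088\ldots$, where $\lambda=\max_t t/\cosh t$ is the Laplace limit. No such spectrum has a longer slope. Every smaller factor is reached by displacing the levels of a typical sample, with or without repulsion, by exponentially small, sample-dependent amounts that preserve the spacing statistics. On the other hand, no fixed factor larger than one can be gained at all temperatures at once. Finally, displacements of size at most $e^{-N/\log N}$ produce every limiting distribution of zeroes at finite $\beta$ that is compatible with this free energy.
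}

\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}

\section{Introduction}

The spectral form factor (SFF) is the squared modulus of the partition function at the complex inverse temperature $\beta_R+i\beta_I$, where $\beta_I$ plays the role of time. In a chaotic many-body system it first decays along a `slope', and only later shows the `ramp' and `plateau' of random matrix theory \cite{Cotler}. The slope is the analytic continuation of equilibrium thermodynamics. It can be followed until the Fisher zeroes of the partition function obstruct the continuation.

For the Random Energy Model (REM) \cite{Derrida81}, with $2^N$ independent Gaussian levels, these zeroes were located by Derrida \cite{Derrida91}, and his phase diagram was proved by Kabluchko and Klimovsky \cite{KK}. At infinite temperature the slope ends at the time $\beta_c/\sqrt2$, where $\beta_c$ is the inverse freezing temperature. Bunin, Foini and Kurchan \cite{BFK} added level repulsion to the REM, keeping the level density. By saddle-point arguments and simulations they found that the zeroes retreat to the line
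\begin{equation}\label{line}
\beta_I=\beta_c-|\beta_R| .
\end{equation}
Correlations between levels can therefore lengthen the slope at no thermodynamic cost. How far can this go? One might expect \eqref{line} to be the limit, because even a perfectly rigid spectrum gives the same line.

We show that it is not the limit, and we find the true one. For any spectrum with the REM free energy at all real temperatures, the slope at a given $|\beta_R|<\beta_c$ ends no later than
\begin{equation}\label{Tstar}
T_*(\beta_R)=\frac{\beta_c-|\beta_R|}{\lambda},\qquad
\lambda=\max_{t>0}\frac{t}{\cosh t}=0.66274\ldots
\end{equation}
(Theorem \ref{th:bound}). The constant $\lambda$ is the Laplace limit, known from Kepler's equation. The bound is sharp: for any prescribed $\beta_R$, every shorter time is reached by an exponentially small displacement of the levels of a typical sample of the model of \cite{BFK}, or of the REM itself (Theorem \ref{th:slope}). At $\beta_R=0$ the comparison is as follows, to exponential accuracy.
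\begin{center}
\begin{tabular}{lcc}
\hline
 & end of the slope & normalised SFF there\\
\hline
independent levels \cite{Derrida91,KK} & $0.7071\ldots\,\beta_c$ & $2^{-N}$\\
level repulsion \cite{BFK} & $\beta_c$ & $2^{-2N}$\\
best possible & $1.5088\ldots\,\beta_c$ & $2^{-4.553\ldots N}$\\
\hline
\end{tabular}
\end{center}
The line \eqref{line} is nevertheless optimal in one sense: no single sequence of spectra can replace it by a steeper straight line through $\beta_c$. We also determine all the phase diagrams at finite complex $\beta$ that are compatible with REM thermodynamics. Each of them occurs with random-matrix spacings, and also with Poissonian ones (Theorem \ref{th:all}).

That a lower edge of the spectrum forbids Gaussian decay at all times goes back to Khalfin \cite{Khalfin}; see \cite{Tavora} for many-body systems. Analyticity has also been used to bound the early decay rate of the SFF \cite{MAC}. These results do not give the longest duration of the slope. Novotn\'y et al.\ \cite{Novotny} recently approximated the large-scale distribution of complex-time zeroes using the envelope of the energy distribution. Our results measure the freedom that remains at finite times when the entropy is that of the REM.

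The closest mathematical precedent is the theorem of Bergweiler and Eremenko \cite{BE} on limits of zeroes of polynomials with positive coefficients. It concerns equidistant levels with arbitrary positive weights, and the condition in Theorem \ref{th:all} is the analogue of theirs. Here the weights must equal one, the levels must stay close to a given spectrum, and Theorem \ref{th:slope} requires a region with no zeroes at all. Our construction is therefore different, and rests on H\"ormander's $\bar\partial$ estimate \cite{HorSCV}. The bound comes from an obstacle problem, of the kind studied under the name of partial balayage \cite{GS}, which we solve by the classical hodograph method \cite{PK}.

Section \ref{sec:zeroes} derives the constraints that thermodynamics puts on the zeroes. Section \ref{sec:rem} isolates the one property of the two random models that we need. Section \ref{sec:bound} proves the bound \eqref{Tstar}, and Section \ref{sec:model} constructs the displaced spectra.

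\section{Fisher zeroes and the constraints of thermodynamics}\label{sec:zeroes}

We abbreviate $x=\beta_R$ and $y=\beta_I$. For each $N$, a spectrum is a list of $2^N$ real levels $E_j$, and
\begin{equation}
Z_N(\beta)=\sum_j e^{-\beta E_j},\qquad u_N(\beta)=\frac1N\log|Z_N(\beta)| .
\end{equation}
The function $u_N$ is subharmonic, and $\frac1{2\pi}\nabla^2u_N$ gives mass $1/N$ to each zero, counted with multiplicity. We use the normalisation of \cite{BFK}. The mean level density of the REM and its Laplace transform are
\begin{equation}
\rho(E)=\frac{2^N}{\sqrt{\pi N}}\,e^{-E^2/N},\qquad Z_I(\beta)=2^Ne^{N\beta^2/4}.
\end{equation}
With $e_c=\sqrt{\log2}$ and $\beta_c=2e_c$, the free energy of the REM and that of its liquid phase are
\begin{equation}
f(x)=\begin{cases}\log2+x^2/4,&|x|\le\beta_c,\\ e_c|x|,&|x|\ge\beta_c,\end{cases}
\qquad
f_I(\beta)=\log2+\frac{x^2-y^2}{4}.
\end{equation}
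We regard $f$ as a function on the plane that does not depend on $y$. In the strip $S=\{|x|<\beta_c\}$ we have $f-f_I=y^2/4$.

A sequence of spectra is \emph{admissible} if $u_N(x)\to f(x)$ for every real $x$. Its \emph{slope at $x_0$ lasts until $T$} if
\begin{equation}\label{slope}
\limsup_{N\to\infty}u_N(x_0+iy)\le f_I(x_0+iy)\qquad\text{for almost every }y\in(0,T).
\end{equation}
Asking only for an inequality makes our bound stronger. The examples will satisfy $Z_N/Z_I\to1$.

We use three standard facts \cite[Theorems 3.2.12 and 3.2.13]{HorConv} about a sequence of subharmonic functions $u_N$ on a plane domain.
\begin{itemize}
\item[(H1)] If it is locally uniformly bounded above, and does not tend to $-\infty$ locally uniformly, then a subsequence converges in $\Lloc$ to a subharmonic function.
\item[(H2)] If it converges in $\Lloc$ to a subharmonic $u$, then $\limsup_N\sup_K(u_N-g)\le\sup_K(u-g)$ for every compact $K$ and continuous $g$.
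\item[(H3)] In that case, $\limsup_Nu_N=u$ at almost every point of any given line segment.
\end{itemize}

Let $\mathcal U$ be the set of subharmonic functions $u$ on $\C$ with
\begin{equation}\label{classU}
u(\bar\beta)=u(\beta),\qquad u(x+iy)\le u(x)=f(x).
\end{equation}
We call $w=f-u$ the \emph{depth} of $u$; it describes a normalised SFF of size $e^{-2Nw}$. Throughout, $\nabla^2w\le\frac12$ means that $x^2/4-w$ is subharmonic. In particular, such a $w$ is lower semicontinuous.

\begin{lemma}\label{lem:limit}
For an admissible sequence, every subsequence of $u_N$ has a further subsequence that converges in $\Lloc$ to an element of $\mathcal U$. The depth of any $u\in\mathcal U$ satisfies
\begin{equation}\label{depth}
w\ge0,\qquad \nabla^2w\le\tfrac12,\qquad w=0\ \text{ outside } S .
\end{equation}
\end{lemma}

\begin{proof}
We have $u_N(x+iy)\le u_N(x)$ and $u_N(0)=\log2$. By convexity, $u_N(x)\to f(x)$ locally uniformly on $\R$. So (H1) applies, and any limit $u$ is symmetric and satisfies $u\le f$. Applying (H2) to a single real point gives $u(x)\ge f(x)$.

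For $u\in\mathcal U$, the function $x^2/4-w=u+(x^2/4-f)$ is subharmonic, because $x^2/4-f$ is convex. In the half-plane $x>\beta_c$, the subharmonic function $u-e_cx$ attains its maximum, zero, on the real axis. It therefore vanishes identically. Semicontinuity extends this to $x=\beta_c$, and the left half-plane is treated in the same way.
\end{proof}

We can now see why the slope must end. Along it the depth grows like $y^2/4$. The inequality $\nabla^2w\le\frac12$ prevents a deep valley from being narrow, while freezing confines the valley to $S$.

\section{The Random Energy Model with and without repulsion}\label{sec:rem}

In the REM the levels are independent, with density $2^{-N}\rho$. In the model of \cite{BFK} they are the eigenvalues of a GOE or GUE matrix of size $2^N$, transported by an increasing map to the density $\rho$. To be definite, we take the map that makes the mean density exactly $\rho$.

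Let $n(J)$ be the number of levels in an interval $J$. We call an admissible sequence \emph{regular} if for every $e_0<e_c$ there is $c>0$ such that, for large $N$,
\begin{equation}\label{regular}
\Big|n(J)-\int_J\rho\Big|\le e^{-cN}\sup_J\rho
\qquad\text{for all intervals } J\subset[-Ne_0,Ne_0] \text{ with } |J|\le1 .
\end{equation}
An integration by parts then gives, for $g\in C^1$ and the same intervals,
\begin{equation}\label{parts}
\Big|\sum_{E_j\in J}g(E_j)-\int_Jg\rho\Big|\le e^{-cN}\sup_J\rho\,\Big(\sup_J|g|+\sup_J|g'|\Big).
\end{equation}
We shall often use that $\rho'/\rho=-2E/N$ is bounded for $|E|\le Ne_c$.

\begin{lemma}\label{lem:random}
The REM and the model with GOE or GUE repulsion are almost surely regular.
\end{lemma}

\begin{proof}
In all three cases $\langle n(J)\rangle=\int_J\rho$, and
\begin{equation}\label{variance}
\operatorname{Var}n(J)\le C\,\big(1+\langle n(J)\rangle\big).
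\end{equation}
Indeed, the variance is at most the mean for independent levels, and also for the GUE, which is determinantal with a Hermitian kernel. For the GOE we use the identity of Forrester and Rains \cite{FR}: the even-numbered points in the union of independent GOE spectra of sizes $d$ and $d+1$, with weight $e^{-t^2/2}$, form a GUE spectrum of size $d$ with weight $e^{-t^2}$. The three counts $X,X',Y$ in an interval thus satisfy $|X+X'-2Y|\le1$, so that
$\operatorname{Var}X\le\operatorname{Var}(X+X')\le8\langle Y\rangle+2$.
Cauchy interlacing gives $\langle X'\rangle\le\langle X\rangle+2$, and \eqref{variance} follows.

Take $0<5c<\log2-e_0^2$, and cover $[-Ne_0,Ne_0]$ by $O(Ne^{cN})$ consecutive cells of length $e^{-cN}$. For large $N$ each has mean count at least $e^{4cN}$. By Chebyshev's inequality, the relative error of its count exceeds $e^{-cN}$ with probability $O(e^{-2cN})$. By Borel--Cantelli, almost surely no cell has such an error for large $N$. Any $J$ consists of whole cells and at most two partial ones, so \eqref{regular} holds with $c/2$ in place of $c$.

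It remains to check admissibility. Keeping one unit interval of levels, \eqref{regular} gives
$\liminf u_N(x)\ge\sup_{|e|<e_c}(\log2-e^2-xe)=f(x)$.
Since $\langle Z_N(x)\rangle=Z_I(x)$, Markov's inequality and Borel--Cantelli give the matching upper bound at $\pm\beta_c$ and at the rationals between them. Convexity extends it to $[-\beta_c,\beta_c]$. The inequality $Z_N(px)\le Z_N(x)^p$ for $p\ge1$ extends it to $\R$.
\end{proof}

From here on, all arguments are deterministic.

\begin{lemma}\label{lem:error}
For a regular sequence and a compact $K\subset S$, there is $\delta>0$ such that $|Z_N-Z_I|\le e^{N(f-\delta)}$ on $K$ for large $N$.
\end{lemma}

\begin{proof}
Choose $b<\beta_c$ with $K\subset\{|x|<b\}$. By \eqref{parts}, the energies $|E|\le Nb/2$ contribute $O(e^{-cN}Z_I(x))$ to $Z_N-Z_I$. For $E<-Nb/2$ we have $e^{-xE}\le e^{-N(b-x)b/2}e^{-bE}$, and a symmetric inequality holds for $E>Nb/2$. By admissibility at $\pm b$, these tails contribute to $Z_N$, and also to $Z_I$, at most
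\begin{equation}\label{tails}
\exp\Big\{N\Big[f(x)-\tfrac14(b-|x|)^2+o(1)\Big]\Big\}.
\end{equation}
Both contributions are of the required size.
\end{proof}

\subsection*{Comments on rigidity}

Making the spectrum more rigid does not move the line \eqref{line}. Suppose that an admissible sequence satisfies \eqref{regular} with right-hand side $e^{o(N)}$, as it does if the levels sit at equally spaced quantiles of $\rho$. Letting $b\to\beta_c$ in the last proof gives $|Z_N-Z_I|\le e^{N(e_c|x|+o(1))}$ locally uniformly in $S$. Any limit $u$ therefore equals $f_I$ for $|x|+|y|<\beta_c$. In the connected region $x>0$, $x+|y|>\beta_c$ we have $u\le e_cx$, with equality for $x>\beta_c$. By the maximum principle $u=e_cx$ in all of that region, and likewise on the left. So the zeroes again accumulate on \eqref{line}.

\section{The longest slope}\label{sec:bound}

\begin{theorem}\label{th:bound}
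Consider any admissible sequence of spectra, and let $|x_0|<\beta_c$.
\begin{enumerate}
\item[(i)] If the slope at $x_0$ lasts until $T$, then $T\le T_*(x_0)=(\beta_c-|x_0|)/\lambda$.
\item[(ii)] For every open neighbourhood of the segment $[x_0,\,x_0+iT_*(x_0)]$ there is $c>0$ such that it contains at least $cN$ zeroes of $Z_N$ for all large $N$.
\item[(iii)] There are no $\kappa>1$ and $\varepsilon>0$ such that, for every $x\in(\beta_c-\varepsilon,\beta_c)$, the slope at $x$ lasts until $\kappa(\beta_c-x)$.
\end{enumerate}
\end{theorem}

\subsection*{The narrowest valley}

We need the smallest depth that equals $y^2/4$ on the segment $[-i,i]$. It occupies the two lobes
\begin{equation}
D=\Big\{\,0<|y|<\frac\pi2,\quad |x|<\frac{2|y|}{\pi}\arccosh\frac{\pi}{2|y|}\,\Big\}.
\end{equation}
Their boundary consists of the origin and the curves $(t\pm i\pi/2)/\cosh t$, $t\in\R$. In particular $\sup_D|x|=\lambda$.

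\begin{lemma}\label{lem:valley}
There is a continuous function $w_*$ on $\C$, even in $x$ and in $y$, positive in $D$ and zero elsewhere, such that
\begin{equation}
w_*(iy)=\tfrac14y^2\ \text{ for }|y|\le1,\qquad
\nabla^2w_*\le\tfrac12\ \text{ in }\C,\qquad
\nabla^2w_*=\tfrac12\ \text{ in }D\setminus[-i,i].
\end{equation}
\end{lemma}

\begin{proof}
On the half-strip $s=t+i\theta$, $t>0$, $0<\theta<\pi/2$, put
\begin{equation}
\beta(s)=\frac{is}{\sinh s},\qquad P(s)=\coth s-\frac{s}{\sinh^2s}.
\end{equation}
Both functions extend continuously to the closure, including $s=0$ and $s=\infty$. On the three sides $\theta=0$, $t=0$ and $\theta=\pi/2$ we have, respectively,
\[
\beta=\frac{it}{\sinh t},\qquad \beta=\frac{i\theta}{\sin\theta},\qquad \beta=\frac{t+i\pi/2}{\cosh t}.
\]
These trace, once each, the segment from $i$ to $0$, the segment from $i$ to $i\pi/2$, and the curved arc from $i\pi/2$ to $0$. Together they form the boundary of $D_+$, the part of $D$ in the open first quadrant. By the argument principle, $\beta(s)$ maps the half-strip conformally onto $D_+$, and it is a homeomorphism of the closures.

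Define on $\overline{D_+}$
\begin{equation}
h=\frac\pi8\,\Im P(s),\qquad w_*=\frac{y^2}{4}-h .
\end{equation}
Since $h$ is harmonic, $\nabla^2w_*=\frac12$ in $D_+$. From
\[
\beta'(s)=i\,\frac{\sinh s-s\cosh s}{\sinh^2s},\qquad
P'(s)=-2\,\frac{\sinh s-s\cosh s}{\sinh^3s}
\]
we obtain
\begin{equation}\label{gradient}
\partial_xh-i\,\partial_yh=-\frac{i\pi}{8}\,\frac{P'(s)}{\beta'(s)}=\frac{\pi}{4\sinh s}.
\end{equation}
The boundary values can now be read off.
\begin{itemize}
\item On $\theta=0$ we have $h=0$, so $w_*=y^2/4$. Also $\partial_xw_*<0$.
\item On $t=0$ the right-hand side of \eqref{gradient} is imaginary, so $\partial_xw_*=0$.
\item On $\theta=\pi/2$ we have $h=\pi^2/(16\cosh^2t)=y^2/4$, and \eqref{gradient} equals $-iy/2$. So $w_*$ and its gradient vanish.
\end{itemize}
Inside the half-strip $\Re\sinh s>0$, so $\partial_xw_*<0$ in $D_+$. Integrating horizontally from the curved arc shows that $w_*>0$ in $D_+$ and on its open vertical side.

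Extend $w_*$ evenly in $x$ and $y$, and by zero outside $D$. The result is continuous, and it is $C^1$ away from $[-i,i]$. There its distributional Laplacian is $\frac12$ times the indicator function of $D$. On $x=0$, $0<|y|<1$, the Laplacian has an additional line density $2\partial_xw_*(0^+,y)$, which is negative. Hence $x^2/4-w_*$ is subharmonic away from $0$ and $\pm i$. These three points are removable because the function is continuous.
\end{proof}

\subsection*{Proof of the bound}

We first show that if $w$ satisfies \eqref{depth}, then
\begin{equation}\label{comparison}
w(x_0+iy)\ge\tfrac14y^2\ \text{ for almost every }|y|<T
\quad\Longrightarrow\quad T\le T_*(x_0).
\end{equation}
For small $\varepsilon>0$, let $\tilde w(\beta)$ be the average of $w(\beta+it)$ over $|t|\le\varepsilon$. It also satisfies \eqref{depth}, and $\tilde w(x_0+iy)\ge y^2/4$ for \emph{every} $|y|\le T'=T-\varepsilon$. The function
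\[
\tilde w(\beta)-T'^{\,2}\,w_*\big((\beta-x_0)/T'\big)
\]
is lower semicontinuous. It is superharmonic in the bounded open set $x_0+T'(D\setminus[-i,i])$, and nonnegative on its boundary. By the minimum principle it is nonnegative inside. Thus $\tilde w>0$ on $x_0+T'D$, and this set must lie in $S$. It follows that $|x_0|+\lambda T'\le\beta_c$. Letting $\varepsilon\to0$ proves \eqref{comparison}.

\emph{(i)} Take a limit $u$ as in Lemma \ref{lem:limit}. By \eqref{slope}, (H3) and symmetry, its depth satisfies the hypothesis of \eqref{comparison}.

\emph{(ii)} Otherwise some subsequence has $o(N)$ zeroes in the neighbourhood and in its mirror image. A limit $u$ along this subsequence is harmonic in a rectangle $|x-x_0|<\varepsilon$, $|y|<T_*(x_0)+\varepsilon$, contained in $S$. The harmonic function $u-f_I$ vanishes on the real axis, so it is odd in $y$ by the reflection principle. It is also even in $y$, hence zero. Then $w=y^2/4$ throughout the rectangle, contradicting \eqref{comparison}.

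\emph{(iii)} Suppose that such $\kappa$ and $\varepsilon$ exist, and take a limit $u$. By (H3), $u\le f_I$ almost everywhere in the triangle $0<y<\kappa(\beta_c-x)<\kappa\varepsilon$. By the sub-mean inequality this holds everywhere in it. In the polar coordinates $\beta=\beta_c-re^{-i\vartheta}$ we have $f_I=e_cx+\frac14r^2\cos2\vartheta$, so Lemma \ref{lem:limit} gives
\begin{equation}\label{frozen}
u-f_I=-\tfrac14r^2\cos2\vartheta\qquad\text{for }\pi/2\le\vartheta\le3\pi/4 .
\end{equation}
Choose $\pi/4<\vartheta_1<\arctan\kappa$ and a small $r_0$. The subharmonic function $u-f_I$ is nonpositive on both straight sides of the sector $\vartheta_1\le\vartheta\le3\pi/4$, $r\le r_0$. The opening $\gamma$ of this sector is less than $\pi/2$, so we can pick $2<p<\pi/\gamma$. If $\bar\vartheta$ is the direction of the bisector, $\cos p(\vartheta-\bar\vartheta)$ is bounded below by a positive constant on the sector. For large $C$, the maximum principle therefore gives $u-f_I\le Cr^p\cos p(\vartheta-\bar\vartheta)$ there. At $\vartheta=\pi/2$ and small $r$, this contradicts \eqref{frozen}. \qed

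\section{Model with displaced levels}\label{sec:model}

Given a smooth real function $\phi$, we move each level from $E_j$ to $E_j+\phi(E_j)$. Equivalently, we replace the Hamiltonian $H$ by $H+\phi(H)$. We write $Z_N^\phi$ for the new partition function, and $\|\phi\|=\sup|\phi|+\sup|\phi'|$.

Every energy difference is multiplied by a factor within $\|\phi\|$ of one, and for real $x$ we have $|\log Z^\phi_N(x)-\log Z_N(x)|\le|x|\,\|\phi\|$. Displacements with $\|\phi\|\to0$ thus preserve the order of the levels, their limiting spacing statistics, and admissibility.

\begin{theorem}\label{th:slope}
Consider any regular sequence, for instance almost any sample of the REM or of the model with level repulsion. Let $|x_0|<\beta_c$ and $0<T<T_*(x_0)$. There are $c>0$, a fixed open neighbourhood $V$ of the segment $[x_0-iT,\,x_0+iT]$, and displacements $\phi=\phi_N$ depending on the spectrum, such that for large $N$
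\begin{equation}
\|\phi\|\le e^{-cN}\qquad\text{and}\qquad
\sup_{\beta\in V}\left|\frac{Z^\phi_N(\beta)}{2^Ne^{N\beta^2/4}}-1\right|\le e^{-cN}.
\end{equation}
In particular, $Z_N^\phi$ has no zero in $V$ for large $N$, and the slope at $x_0$ lasts until $T$.
\end{theorem}

The difficulty is that beyond the line \eqref{line}, a single level at the edge of the spectrum contributes exponentially more than the whole of $Z_I$. The bulk has to cancel this contribution, as well as its own fluctuations. We first show that displacements can imitate, with arbitrary exponential precision, any change of the counting function in the bulk that is exponentially small relative to $\rho$. We then choose that change.

Below, $\hat G(\beta)=\int G(E)e^{-\beta E}\dd E$. The notation $A\lesssim B$ means $A\le e^{o(N)}B$, uniformly in the energy or temperature variable.

\subsection*{Moving the levels}

\begin{lemma}\label{lem:move}
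Consider a regular sequence, and fix $a>0$ and $e_1<e_c$. Let $G=G_N$ be real continuous functions, supported in $|E|\le Ne_1$, with $|G|\lesssim e^{-aN}\rho$. For every compact $K\subset\C$ and every $C>0$ there are displacements with $\|\phi\|$ exponentially small in $N$ such that, for large $N$,
\[
|Z^\phi_N-Z_N-\beta\hat G|\le e^{-CN}\qquad\text{on }K.
\]
\end{lemma}

\begin{proof}
Let $n_\phi(E)$ be the number of displaced levels that do not exceed $E$. Considering one level at a time, we find
\begin{equation}\label{counting}
Z^\phi_N(\beta)-Z_N(\beta)=\beta\int\big(n_\phi-n_0\big)(E)\,e^{-\beta E}\dd E .
\end{equation}
After smoothing, $n_\phi-n_0$ is close to $-\rho\phi$. We use this approximation and correct its error repeatedly.

\emph{The smoothing.} Let $L=N^{3/4}$. Fix a smooth $\xi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put
\[
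k(t)=\frac{\sin Nt}{\pi t}\,e^{-t^2/2}\,\xi(t/L).
\]
Then $k,k',k''$ are $O(N^3)$. Without the cutoff, the transform of $k$ would be
\[
\frac1{\sqrt{2\pi}}\int_{-N}^Ne^{-(\omega+i\beta)^2/2}\dd\omega=1+O(e^{-N^2/3})\qquad\text{on }K.
\]
The cutoff only affects $|t|\ge L/2$, and so
\begin{equation}\label{kernel}
\hat k=1+O\big(e^{-N^{3/2}/9}\big)\qquad\text{on }K .
\end{equation}
Note that in $|E|\le Ne_c$ the density $\rho$ changes only by a factor $e^{o(N)}$ over distances $O(L)$.

\emph{The iteration.} Start from $\phi_0=0$ and $G_0=G$. Dropping the index $N$, define
\begin{equation}\label{iteration}
\psi_m=-\frac{k*G_m}{\rho},\qquad
\phi_{m+1}=\phi_m+\psi_m,\qquad
G_{m+1}=k*G_m-\big(n_{\phi_{m+1}}-n_{\phi_m}\big).
\end{equation}
The functions $\psi_m$ are smooth. Fix $e_0\in(e_1,e_c)$, and take $c\le a$ for which \eqref{regular} holds. We claim that for each fixed $m$, the functions $G_m$ and $\psi_m$ are supported in $|E|\le Ne_1+O(L)$, and
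\begin{equation}\label{contraction}
\|\psi_m\|\lesssim e^{-(m+1)cN}.
\end{equation}
For $m=0$ this follows from the hypothesis on $G$. Suppose it holds up to $m$. Then $\|\phi_m\|+\|\psi_m\|\lesssim e^{-cN}$. Hence $G_{m+1}$ and $\psi_{m+1}$ are supported within distance $L+1$ of $\supp\psi_m$. For $E$ in this range and $l=0,1$,
\begin{align*}
(k^{(l)}*G_{m+1})(E)={}&\sum_j\psi_m(E_j)\int_0^1k^{(l)}\big(E-E_j-\phi_m(E_j)-r\psi_m(E_j)\big)\,\dd r\\
&-\int k^{(l)}(E-t)\,\psi_m(t)\,\rho(t)\,\dd t .
\end{align*}
Only levels within $L+1$ of $E$ contribute, and by \eqref{regular} their number is $\lesssim\rho(E)$. Replacing each integral over $r$ by $k^{(l)}(E-E_j)$ therefore changes the sum by $\lesssim e^{-cN}\|\psi_m\|\rho(E)$. What remains is the difference between the sum of $g(t)=k^{(l)}(E-t)\psi_m(t)$ over the levels and its integral against $\rho$. By \eqref{parts}, applied to $O(L)$ unit intervals, this is also $\lesssim e^{-cN}\|\psi_m\|\rho(E)$. Since $\rho'/\rho$ is bounded, we obtain $\|\psi_{m+1}\|\lesssim e^{-cN}\|\psi_m\|$. This proves the claim.

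\emph{The final error.} Summing the transforms of the last equation in \eqref{iteration}, and using \eqref{counting}, we get
\[
\beta\hat G-\big(Z_N^{\phi_M}-Z_N\big)
=\beta\,(1-\hat k)\sum_{m=0}^M\hat G_m-\beta\,\widehat{\rho\psi_M}.
\]
Each $G_m$ is $O(2^N)$ and has support of length $O(N)$ around the origin, so $|\hat G_m|\le e^{O(N)}$ on $K$. By \eqref{kernel}, the first term on the right is smaller than any exponential. By \eqref{contraction}, the second is $\lesssim e^{-(M+1)cN}Z_I(x)$. We take $\phi=\phi_M$, with $M$ large but independent of $N$. Then $\|\phi\|\lesssim e^{-cN}$.
\end{proof}

\subsection*{Choosing the displacement}

The next lemma allows us to add a locally given analytic function to $Z_N$, with a precision that improves with the depth $w$.

\begin{lemma}\label{lem:steer}
Consider a regular sequence, and an open set $U\subset S$ that is symmetric about the real axis. Let $w\ge0$ be continuous, even in $y$ and compactly supported in $U$, with $\nabla^2w\le\frac12$. Let $R_N$ be holomorphic in $U$, with $R_N(\bar\beta)=\overline{R_N(\beta)}$, and with $R_N(0)=0$ if $0\in U$. Suppose that for some $\delta>0$
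\[
|R_N|\lesssim e^{N(f-\delta)}\qquad\text{on each compact subset of }U .
\]
Then for every compact $K\subset U$ there are displacements with $\|\phi\|$ exponentially small in $N$ such that
\begin{equation}\label{steer}
|Z^\phi_N-Z_N-R_N|\lesssim e^{N(f-w-\delta)}\qquad\text{on }K .
\end{equation}
\end{lemma}

\begin{proof}
We use H\"ormander's theorem \cite[Theorem 4.4.2]{HorSCV} in the following form. If $\Phi$ is subharmonic on $\C$ and $\int|g|^2e^{-\Phi}<\infty$, then $\bar\partial v=g$ has a solution with
\begin{equation}\label{hormander}
\int\frac{|v|^2e^{-\Phi}}{(1+|\beta|^2)^2}\le\int|g|^2e^{-\Phi}.
\end{equation}

The function $Q=R_N/\beta$ is holomorphic in $U$ and obeys the same bound as $R_N$. Near the origin, this follows from the maximum principle on the disc of radius $1/N$. We make three choices, all independent of $N$.
\begin{itemize}
\item A real $\chi\in C_c^\infty(U)$, even in $y$ and equal to one near $K\cup\supp w$.
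\item A number $b<\beta_c$ with $\supp\chi\subset\{|x|<b\}$. Let $f_b$ equal $f$ on $[-b,b]$ and continue along its tangents, of slopes $\pm b/2$, outside. Then $f_b-w$ is subharmonic on $\C$.
\item A number $0<\eta\le\frac14$ so small that $B(\beta)=\big(\sinh(\eta\beta)/(\eta\beta)\big)^4$ has no zero on $\supp\chi$. On the whole plane, $|B|\le{\rm const}\cdot e^{|x|}(1+|\beta|^2)^{-2}$.
\end{itemize}
Apply \eqref{hormander} with $\Phi=2N(f_b-w)$ and $g=(Q/B)\,\bar\partial\chi$. On the support of $g$ we have $f_b-w=f$, so the right-hand side is $\lesssim e^{-2\delta N}$. Averaging $v(\beta)$ with $\overline{v(\bar\beta)}$, we may assume that these two functions coincide. The function $A=\chi Q/B-v$ is entire and real on the real axis.

Near $K$ the function $v$ is holomorphic. The mean-value inequality on discs of radius $1/N$, together with the uniform continuity of $f_b-w$, gives
\begin{equation}\label{vbound}
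|v|\lesssim e^{N(f-w-\delta)}\qquad\text{on }K .
\end{equation}
Since $w\ge0$, we also have $\int|A|^2e^{-2Nf_b}(1+|\beta|^2)^{-2}\lesssim e^{-2\delta N}$. The same mean-value argument gives $|A|\lesssim(1+|\beta|^2)e^{N(f_b-\delta)}$ on all of $\C$. Hence the entire function $W=AB$ satisfies
\[
|W(x+iy)|\lesssim\frac{e^{N(f_b(x)-\delta)+|x|}}{1+y^2}\qquad\text{on }\C .
\]

Define
\[
G(E)=\frac1{2\pi}\int W(x+iy)\,e^{(x+iy)E}\,\dd y .
\]
This function is real and continuous, and by Cauchy's theorem it does not depend on $x$. Therefore $|G(E)|\lesssim e^{N(f_b(x)-\delta)+|x|+xE}$ for every $x$. Letting $x\to\pm\infty$ shows that $G=0$ for $|E|>Nb/2+1$. For the remaining energies we take $x=-2E/N$ and use $f_b(x)\le\log2+x^2/4$, which gives $|G|\lesssim e^{-\delta N}\rho$.

So Lemma \ref{lem:move} applies to $G$. By Fourier inversion $\hat G=W$, and thus $\beta\hat G=R_N-\beta Bv$ on $K$. Taking $C>\delta+\max w$ in that lemma and using \eqref{vbound}, we obtain \eqref{steer}.
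\end{proof}

\subsection*{The extended slope}

We now prove Theorem \ref{th:slope}. Take
\[
w(\beta)=T^2\,w_*\big((\beta-x_0)/T\big).
\]
Because $|x_0|+\lambda T<\beta_c$, its support lies in a bounded symmetric open rectangle $U$ whose closure is in $S$. Let $R_N=Z_I-Z_N$. This function vanishes at the origin, and by Lemma \ref{lem:error} it obeys the bound required in Lemma \ref{lem:steer} for some $\delta>0$. Let $K\subset U$ be a compact neighbourhood of the segment $[x_0-iT,x_0+iT]$. Dividing \eqref{steer} by $|Z_I|=e^{N(f-y^2/4)}$ gives
\[
\big|Z^\phi_N/Z_I-1\big|\lesssim e^{N(y^2/4-w-\delta)}\qquad\text{on }K .
\]
On the segment $w=y^2/4$. By continuity, $y^2/4-w<\delta/2$ on an open neighbourhood $V\subset K$ of it, and the theorem follows. \qed

\subsection*{All possible densities of zeroes}

The constraints of Lemma \ref{lem:limit} turn out to be the only ones.

\begin{theorem}\label{th:all}
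Consider any regular sequence and any $u\in\mathcal U$. There are displacements with $\|\phi\|\le e^{-N/\log N}$ such that $\frac1N\log|Z^\phi_N|\to u$ in $\Lloc(\C)$. The zeroes, each with weight $1/N$, then converge to $\frac1{2\pi}\nabla^2u$ against continuous test functions of compact support.
\end{theorem}

\begin{proof}
\emph{Approximating the depth.} The depth $w=f-u$ satisfies \eqref{depth} and vanishes on $\R$. We modify it by four successive operations. Each preserves nonnegativity, evenness in $y$ and the inequality $\nabla^2w\le\frac12$, and each changes $w$ as little as we wish in $\Lloc$.
\begin{enumerate}
\item Replace $w$ by $\theta^2w(\beta/\theta)$, with $\theta<1$ close to one. It now vanishes for $|x|\ge\theta\beta_c$.
\item Replace $w$ by $\min_{|t|\le\varepsilon}w(\beta+it)$, a device taken from \cite{BE}. It now vanishes for $|y|\le\varepsilon$. The inequality survives because the maximum of a compact family of translates of a subharmonic function is subharmonic. By lower semicontinuity, the new function increases to the old one as $\varepsilon\to0$.
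\item Replace $w$ by $\min\{w,\ell^2q(\beta/\ell)\}$ with $\ell$ large, where $q\in C_c^\infty$ is radial, $q\ge0$, $q(0)>0$ and $\nabla^2q\le\frac12$. The support is now compact.
\item Convolve with a narrow radial mollifier, and multiply by a constant slightly less than one.
\end{enumerate}
We obtain nonnegative functions $w_m\in C_c^\infty(S\setminus\R)$, even in $y$, with $\max\nabla^2w_m<\frac12$ and $w_m\to w$ in $\Lloc$.

\emph{Realising one approximation.} Let $K_m$ be compact sets exhausting $S\setminus\R$, and fix $m$. Choose a nonnegative $\sigma\in C_c^\infty(S\setminus\R)$, even in $y$, positive on $K_m$, and so small that $\nabla^2(w_m+\sigma)\le\frac12$. Let $U\supset\supp(w_m+\sigma)$ be the union of a bounded open rectangle $U_+$, with closure in $S\cap\{y>0\}$, and its mirror image. Since $U$ stays away from the real axis, Lemma \ref{lem:error} gives $\delta\in(0,1/m)$ such that $|Z_N|\le e^{N(f-\delta)}$ on $U$ for large $N$.

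On $U_+$ the Riesz decomposition reads
\[
f-w_m-\delta=\Re F(\beta)+\int\log|\beta-\zeta|\,\dd\mu(\zeta),
\]
where $F$ is holomorphic and $\mu$ is a finite positive measure on $U_+$. Choose points $\zeta_{N,l}\in U_+$ whose counting measure, divided by $N$, converges weakly to $\mu$. Put
\[
Y_N(\beta)=e^{NF(\beta)}\prod_l(\beta-\zeta_{N,l})\qquad\text{on }U_+,
\]
and extend $Y_N$ to $U$ by conjugation. Then $\frac1N\log|Y_N|\to f-w_m-\delta$ in $\Lloc(U)$. By (H2), $|Y_N|\lesssim e^{N(f-\delta)}$ on compact subsets of $U$. We apply Lemma \ref{lem:steer} with $R_N=Y_N-Z_N$ and with $w_m+\sigma$ in place of $w$. It gives exponentially small displacements such that
\[
|Z_N^\phi-Y_N|\lesssim e^{N(f-w_m-\delta-\sigma)}\qquad\text{on }K_m .
\]
Since $\min_{K_m}\sigma>0$, the right-hand side is $o(|Y_N|)$ outside a set of vanishing area. Therefore $\frac1N\log|Z^\phi_N|\to f-w_m-\delta$ in measure on $K_m$.

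\emph{Passing to the limit.} Let $m=m(N)$ tend to infinity slowly enough, and take $\phi=0$ for the first few $N$. Then $\|\phi\|\le e^{-N/\log N}$, and $\frac1N\log|Z^\phi_N|\to u$ locally in measure on $S\setminus\R$. The displaced spectra are admissible. By Lemma \ref{lem:limit}, every subsequence has an $\Lloc$ limit point, which equals $u$ almost everywhere in $S$ and equals $f=u$ outside. So the whole sequence converges to $u$. Taking Laplacians gives the statement on the zeroes.
\end{proof}

Two examples show how much freedom this leaves. The choice $u=f$ gives zeroes of uniform density $1/(4\pi)$ in the whole strip. They reach the real axis at all temperatures of the liquid phase, although the free energy is analytic there.

For the second example, take a disc of centre $\beta_0$ and radius $a$ in the upper half of $S$. With $r=|\beta-\beta_0|$, put
\begin{equation}
w=\frac{r^2-a^2}{8}+\frac{a^2}{4}\log\frac ar\qquad\text{for }r<a,
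\end{equation}
define $w$ by symmetry in the mirror disc, and set $w=0$ elsewhere. Then $f-w\in\mathcal U$, and its distribution of zeroes has an atom of mass $a^2/4$ at $\beta_0$. In the SFF this is a spike of extensive depth and of width of order one. The exponential thinness of extensive spikes, argued for in \cite{BFK} for the model studied there, thus does not follow from the thermodynamics and the spacing statistics alone.

\section{Conclusions}

The free energy of the REM forces an extensive number of Fisher zeroes to meet the line $\beta_R={\rm const}$, $|\beta_R|<\beta_c$, by the time $(\beta_c-|\beta_R|)/\lambda$. It forces none earlier. The transition line found with level repulsion in \cite{BFK} can therefore be improved at any chosen temperature by every factor below $1.5088\ldots$, and by no larger one. It cannot be improved by a common factor at all temperatures, or by making the spectrum more rigid.

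Our examples are fine-tuned. The displacement depends on the sample, and we do not claim that $H+\phi(H)$ has few-body interactions. What they show is that the phase diagram at finite complex temperature can be changed by exponentially small modifications of the spectrum, which neither the limiting free energy nor the spacing statistics detect.

All our statements concern $\beta$ of order one, and the bound uses freezing at a finite $\beta_c$. It would be interesting to know what replaces it for the thermodynamics of the SYK model, which does not freeze at finite temperature. Another open question is the radius of the largest zero-free disc around $\beta=0$. It leads to the same obstacle problem, with a disc in place of the segment.

\end{document}
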